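# Independent Source Extraction from a Weak Support Estimate: A Sharp Threshold for Few-Pass Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging whitened observations over an estimate of the positive support of a source extracts it with an interference-to-signal ratio (ISR) of order $1/(T\varepsilon^2)$ per interferer, where $T$ is the sample size and $(1+\varepsilon)/2$ is the fraction of correctly classified indices. With $n$ sources, separation thus requires $T\gg n/\varepsilon^2$. This paper lowers the requirement to an explicit threshold $T_*$ of order $n\varepsilon^{-2(k-2)/(k-1)}$, where $k$ is the order of the first non-Gaussian cumulant of the desired source. For a symmetric source with nonzero kurtosis, this is $n\varepsilon^{-4/3}$. Above $T_*$, a linear-time algorithm attains an ISR of $O(1/T)$, with a constant that is independent of $\varepsilon$ and arbitrarily close to the blind Cramér–Rao value for Gaussian interference. We assume exact whitening, i.i.d. samples with bounded moments, support errors independent of the interferers, and knowledge of the support quality and the desired source distribution. The results are asymptotic, with $n\to\infty$ and $\varepsilon\to0$ not too fast. For Gaussian interferers and a source density with a Gaussian upper bound, the threshold is sharp, constant included, among all methods using a limited number of matrix–vector products. The best ISR of these methods below the threshold is also determined.

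*Keywords:* Independent component analysis, conditional statistics, sample complexity, performance bounds.

## 1. Introduction

Independent component analysis (ICA) separates linear mixtures by exploiting the non-Gaussianity of the sources [1, 2]. When only one source is wanted, prior knowledge about its support can guide the extraction [3]. Zarzoso, Martín-Clemente and Hornillo-Mellado [4] showed that a conditional mean is enough for this purpose. If a fraction $r$ of the indices is correctly assigned to the positive support of a symmetric source $s_1$, their extractor achieves

$$\mathrm{ISR}\approx\frac{1}{T(2r-1)^2\alpha^2},\qquad \alpha=\mathrm E\{s_1\mid s_1>0\}.\tag{1}$$

They also proposed re-estimating the support iteratively, and analyzed this through an approximate recursion. The same iteration appears in L1-norm principal component analysis, whose link with ICA is studied in [5]. Fully blind methods are expensive in high dimension. In the kurtosis-based setting, the sample size needed by low-degree polynomial algorithms is of order $n^2$ up to logarithms, although order $n$ suffices with unlimited computation [6]. A single FastICA step from a random start needs order $n^4$ [7]. A covariance spike with a fixed correlation to the source allows weak recovery from about $n\log^2n$ samples [8].

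The present work determines how far a *weak* support estimate can reduce the sample size. The closest precedent is the side-information threshold of Montanari and Richard [9] for message passing in Gaussian tensor PCA, which rests on a scalar recursion of the same kind as ours. A related link between tensor PCA and single-index models is developed in [10]. Here the interferers may have different non-Gaussian laws, $T/n$ diverges jointly with $n$, and the side information comes from the same samples. On the converse side, message passing is known to be optimal among first-order iterations with a fixed number of steps in proportional dimension [11]. Our bound allows a growing number of arbitrary adaptive products, in the query model used for other problems in [12, 13].

Section 2 states the result. Section 3 proves the performance limit, and Section 4 constructs an algorithm that meets it. Section 5 evaluates the formulas for common distributions. Section 6 discusses their scope, and Section 7 concludes.

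## 2. Independent Source Extraction from a Weak Support Estimate

Consider the whitened model

$$\mathbf z(t)=\mathbf Q\mathbf s(t)\in\mathbb R^n,\qquad t=1,\dots,T,$$

with $\mathbf Q$ orthogonal and unknown. The $n\times T$ data matrix is denoted $\mathbf Z$. The support estimate is encoded by labels $\ell(t)=\pm1$. We assume:

A1) The pairs $(\mathbf s(t),\ell(t))$ are i.i.d. The sources are independent, with zero mean and unit variance. For each $p$, $\mathrm E|s_j|^p$ is bounded uniformly in $j$ and $n$.

A2) The desired source $s_1$ has a fixed non-Gaussian law. Its first nonzero cumulant beyond the variance has order $k\ge3$ and value $\kappa$.

A3) $\mathrm E\{\ell\mid\mathbf s\}=\varepsilon\chi(s_1)$, where $\varepsilon>0$ and $\chi$ is a fixed function with $|\chi|\le1$ and $\alpha=\mathrm E\{s_1\chi(s_1)\}>0$.

The setting of eqn. (1) corresponds to $\chi=\operatorname{sign}$ and $\varepsilon=2r-1$. Put $\beta=\varepsilon\alpha$ and

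$$\rho_*=\left(\frac{(k-1)!\,\beta^2}{(k-2)\kappa^2}\right)^{1/(k-1)},\qquad T_*=\frac{k-2}{k-1}\,\frac{n\rho_*}{\beta^2}.\tag{2}$$

All limits are taken in the following regime:

A4) $n\to\infty$, $\varepsilon\to0$ and $n\rho_*/\log n\to\infty$.

For $k=4$, this covers the range $(\log n/n)^{3/2}\ll\varepsilon\ll1$. For $x\ge0$, define

$$\gamma(x)=\frac{\kappa(x\rho_*)^{(k-1)/2}}{(k-1)!},\qquad \sigma^2(x)=\beta^2+(k-1)!\,\gamma(x)^2=\beta^2\Big(1+\frac{x^{k-1}}{k-2}\Big),$$

and $F(x)=(k-2+x^{k-1})/(k-1)$. Then

$$T_*\sigma^2(x)=n\rho_*F(x),\qquad \beta^2\asymp\rho_*^{k-1},\qquad n/T_*\asymp\rho_*^{k-2}.\tag{3}$$

The arithmetic–geometric mean inequality gives $F(x)\ge x$. For $0<\lambda<1$, convexity shows that $\lambda F$ has a unique fixed point $x_\lambda$ in $(0,1)$, and that $\lambda F(x)<x$ on $(x_\lambda,1]$.

An *$N$-product extractor* knows the labels and the model parameters, but not $\mathbf Q$. It accesses the observations through at most $N$ weighted sums $\mathbf Z\mathbf a$ or filter outputs $\mathbf Z^{\mathrm T}\mathbf w$. Each query, and the final nonzero vector $\hat{\mathbf w}$, may be any measurable, randomized function of the labels and earlier answers. Both the algorithm of [4] and one-unit FastICA use $O(1)$ products per iteration. With $\mathbf g=\mathbf Q^{\mathrm T}\hat{\mathbf w}$, performance is measured by

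$$\mathrm{ISR}=\frac{\sum_{j\ge2}g_j^2}{(n-1)g_1^2}.$$

Finally, let

$$J=\sup\big\{(\mathrm E\varphi'(s_1))^2:\ \varphi\in C_c^\infty,\ \mathrm E\varphi(s_1)^2\le1\big\}$$

be the Fisher information of $s_1$ [14]. Since $s_1$ is non-Gaussian with unit variance, $1<J\le\infty$.

**Theorem 1.** *Assume A1–A4, let $T/T_*\to\lambda\in(0,\infty]$, and fix $\eta>0$. Each ISR inequality below holds with probability tending to one.*

*(a) If $\lambda>1$, there is an extractor using $O(\log(T/n))$ products and $O(nT)$ operations such that*

$$T\cdot\mathrm{ISR}\le\frac1{J-1}+\eta.$$

*(b) If $\lambda<1$, there is an extractor using $O(1)$ products and $O(nT)$ operations such that*

$$T\sigma^2(x_\lambda)\cdot\mathrm{ISR}\le1+\eta.$$

*(c) Let $\lambda<1$. Suppose also that the interferers are Gaussian, $\mathbf Q$ is Haar distributed, and $s_1$ has a density $p(s)\le Ke^{-s^2/K}$ for some $K$. Then every $N$-product extractor with $N=o(n\rho_*)$ satisfies*

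$$T\sigma^2(x_\lambda)\cdot\mathrm{ISR}\ge1-\eta.$$

*In particular, its total interference $(n-1)\mathrm{ISR}$ diverges.*

The extractors in (a) and (b) use $\beta$, the law of $s_1$ and the moment bounds, but not the laws of the interferers. For finite $\lambda$, they use $o(n\rho_*)$ products by A4. Hence $T_*$ is the exact threshold of the class considered in (c). Below it, eqn. (1) can be improved by a factor of at most $(k-1)/(k-2)$. Above it, the factor $(2r-1)^{-2}$ disappears.

In the proofs, $C$ denotes constants independent of $n$, and $H_j$ is the monic Hermite polynomial for the standard normal density $\phi$.

## 3. Theoretical Performance Analysis

This section proves part (c). Let $\mathbf u$ be the first column of $\mathbf Q$, and let $\mathbf s_1\in\mathbb R^T$ collect the samples of the desired source. Fix $x\in(x_\lambda,1)$ and put $\rho=x\rho_*$.

Append $\hat{\mathbf w}$ as a last filter query. By Gram–Schmidt, we may take the queries of each type to be orthonormal. Let $\mathbf P_W$ and $\mathbf P_A$ project onto the spans of the filters and of the weight vectors queried so far. Stop the extractor, before answering, as soon as it proposes a filter that would make $\|\mathbf P_W\mathbf u\|^2>\rho$. Call this event $\mathcal H$.

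Outside $\mathcal H$, we have $\mathrm{ISR}\ge(1-\rho)/(n\rho)$. Since $T\sigma^2(x_\lambda)\sim nx_\lambda\rho_*$ and $x$ may be arbitrarily close to $x_\lambda$, it suffices to show that $P(\mathcal H)\to0$.

We compare the true law $P$ with a law $P_0$ under which $\mathbf s_1$ is standard Gaussian and independent of the labels, whose marginal law is unchanged. Under $P_0$, the data are independent of $\mathbf u$. Thus $P_0(\mathcal H)$ is at most the probability that $(1-\rho)X>\rho X'$, for independent chi-square variables with $N+1$ and $n-N-1$ degrees of freedom. For any fixed $0<\theta<1/2$, Chernoff's bound is at most

$$(1-2\theta)^{-(N+1)/2}(1+2\theta\rho)^{-(n-N-1)/2}=e^{-\theta n\rho+o(n\rho)}.$$

Letting $\theta\uparrow1/2$ yields

$$P_0(\mathcal H)\le\exp\{-(x-o(1))\,n\rho_*/2\}.\tag{4}$$

It remains to bound the likelihood ratio of what the stopped extractor sees. With $\mathbf b$ an independent standard Gaussian vector, define

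$$\mathbf y=\sqrt\rho\,\mathbf s_1+\sqrt{1-\rho}\,\mathbf b,\qquad \boldsymbol\xi=\frac{\mathbf s_1-\sqrt\rho\,\mathbf y}{\sqrt{1-\rho}}.$$

**Lemma 1.** *Given $\mathbf u$, the stopped run can be simulated from the labels, $\mathbf y$, independent auxiliary randomness, and $N$ adaptive scalar measurements $\mathbf a_i^{\mathrm T}\boldsymbol\xi$ with orthonormal $\mathbf a_i$. The same simulator works under $P$ and $P_0$.*

*Proof.* Put

$$\omega=\|\mathbf u-\mathbf P_W\mathbf u\|,\qquad \tilde{\mathbf u}=(\mathbf u-\mathbf P_W\mathbf u)/\omega,\qquad \boldsymbol\Pi=\mathbf I-\mathbf P_W-\tilde{\mathbf u}\tilde{\mathbf u}^{\mathrm T}.$$

The matrices $\mathbf P_W\mathbf Z$ and $\mathbf Z\mathbf P_A$ are known from earlier answers. Given these answers, $\mathbf s_1$, the labels and the extractor's random seed, the block $\boldsymbol\Pi\mathbf Z(\mathbf I-\mathbf P_A)$ is standard Gaussian on its subspace. Indeed, this holds initially, and each query reveals and removes one row or column of the block in a basis determined by the past.

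Write $\tilde{\mathbf s}=\mathbf Z^{\mathrm T}\tilde{\mathbf u}=(\mathbf s_1-\mathbf Z^{\mathrm T}\mathbf P_W\mathbf u)/\omega$ and $c=\mathbf w^{\mathrm T}\tilde{\mathbf u}$. The next answer is then distributed as

$$\begin{aligned}\mathbf Z\mathbf a&=\mathbf P_W\mathbf Z\mathbf a+\tilde{\mathbf u}\,\tilde{\mathbf s}^{\mathrm T}\mathbf a+\boldsymbol\Pi\mathbf b',\\ \mathbf Z^{\mathrm T}\mathbf w&=\mathbf P_A\mathbf Z^{\mathrm T}\mathbf w+(\mathbf I-\mathbf P_A)\big(c\,\tilde{\mathbf s}+\sqrt{1-c^2}\,\mathbf b''\big),\end{aligned}$$

with fresh standard Gaussian vectors $\mathbf b',\mathbf b''$. The first answer requires only $\mathbf a^{\mathrm T}\mathbf s_1$, which is determined by $\mathbf y$ and $\mathbf a^{\mathrm T}\boldsymbol\xi$. The second requires only an observation of $\mathbf s_1$ in white Gaussian noise at signal-to-noise ratio

$$d=\frac{c^2}{\omega^2(1-c^2)}=\frac1{\omega_{\rm new}^2}-\frac1{\omega^2},$$

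where $\omega_{\rm new}^2=\omega^2(1-c^2)$. Before stopping, these ratios sum to at most $\bar d=\rho/(1-\rho)$.

Let $\mathbf Y(\tau)=\tau\mathbf s_1+\mathbf B(\tau)$ on $[0,\bar d]$, where $\mathbf B$ is a standard Brownian motion. By the strong Markov property, consecutive increments of $\mathbf Y$ of the required lengths $d$ supply these observations. The process $\mathbf Y$ is generated by its endpoint and an independent Brownian bridge, and we may take $\mathbf y=\sqrt\rho\,\mathbf Y(\bar d)/\bar d$. Dummy measurements bring their number to exactly $N$. $\square$

The next lemma describes a single sample $(\ell,y,\xi)$ under $P$. Let $f$ and $\mu$ be the conditional density and mean of $\xi$ given $(\ell,y)$.

**Lemma 2.** *The Kullback–Leibler divergence of the law of $(\ell,y)$ under $P$ from its law under $P_0$ is $o(\beta^2)$. Moreover,*

$$\mu=\beta\ell+\gamma(x)H_{k-1}(y)+o_{L^2}(\beta).\tag{5}$$

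*There is also $D=D(y)\ge0$, with $\mathrm ED=o(\beta^2)$, such that for every real $\theta$*

$$\int f(v)e^{\theta(v-\mu)}\mathrm dv\le e^{C\theta^2+D},\qquad \sup_vf(v)e^{\theta(v-\mu)}\le Ce^{C\theta^2+D}.\tag{6}$$

*Proof.* Relative to $\phi$, the density of $y$ given $s_1=s$ is the Mehler kernel

$$M(s,y)=\frac{1}{\sqrt{1-\rho}}\exp\frac{2\sqrt\rho\,sy-\rho(s^2+y^2)}{2(1-\rho)}=\sum_{j\ge0}\frac{\rho^{j/2}}{j!}H_j(s)H_j(y).$$

Set $\Lambda(y)=\int M(s,y)p(s)\mathrm ds$. We have $\mathrm EH_j(s_1)=0$ for $0<j<k$, and $\mathrm EH_k(s_1)=\kappa$. The identity $H_j(s)=\int(s+\mathrm iv)^j\phi(v)\mathrm dv$ and the tail bound on $p$ give $|\mathrm EH_j(s_1)|\le C^j\sqrt{j!}$. Hypercontractivity gives $\|H_j\|_{L^q(\phi)}\le(q-1)^{j/2}\sqrt{j!}$ for $q\ge2$. Hence, in every fixed $L^q(\phi)$,

$$\Lambda=1+O(\rho^{k/2}),\qquad \Lambda'/\sqrt\rho=\gamma(x)H_{k-1}+O(\rho^{k/2}).$$

Jensen's inequality gives $\Lambda(y)\ge e^{-\rho(1+y^2)}$ for small $\rho$, so $1/\Lambda$ is eventually bounded in each $L^q(\phi)$. Differentiating $M$ in $y$ now yields

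$$\mathrm E\{\xi\mid y\}=\sqrt{\frac{1-\rho}{\rho}}\,\frac{\Lambda'}{\Lambda}=\gamma(x)H_{k-1}(y)+o_{L^2}(\beta).$$

By dominated convergence, $M\to1$ in every $L^q(p\otimes\phi)$. Therefore

$$U=\mathrm E\{\chi(s_1)\mid y\}\to\mathrm E\chi(s_1),\qquad V=\mathrm E\{\xi\chi(s_1)\mid y\}\to\alpha$$

in $L^2$. Bayes' rule gives $\mu=(\mathrm E\{\xi\mid y\}+\varepsilon\ell V)/(1+\varepsilon\ell U)$, which proves (5). By the chain rule and the chi-square bound, the divergence is at most

$$\|\Lambda-1\|_{L^2(\phi)}^2+C\varepsilon^2\operatorname{var}\{U\}=o(\beta^2).$$

The conditional density of $s_1$ is at most $Cp(s)M(s,y)/\Lambda(y)$. Hence $f(v)\le C\exp(-v^2/C+C\rho y^2)$. Jensen's inequality, applied to $e^{v^2/(2C)}$, gives $\mu^2\le C(1+\rho y^2)$. After enlarging $C$, it follows that

$$f(\mu+v)\le C\exp(-v^2/C+C\rho y^2).$$

If $\rho y^2\le1$, this density is centered and uniformly sub-Gaussian, so (6) holds with $D=0$. Otherwise, (6) holds with $D=C\rho y^2$. Thus $\mathrm ED\le C\,\mathrm E(\rho y^2)^k=O(\rho^k)=o(\beta^2)$. $\square$

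To handle the scalar measurements, we adapt the Brascamp–Lieb argument for marginal densities [15, 16] to adaptive projections.

**Lemma 3.** *Let $\boldsymbol\xi$ have independent entries, with densities $f_t$ and means $\mu_t$ satisfying (6) with constants $D_t$. Let $\mathbf m\in\mathbb R^N$ be the result of $N$ adaptive orthonormal measurements. Let $\mathbf A=\mathbf A(\mathbf m)$ have the measurement vectors as rows. Then $\mathbf m$ has a density bounded by*

$$\exp\Big\{C'N+\sum_tD_t-\frac{\|\mathbf m-\mathbf A\boldsymbol\mu\|^2}{4C}\Big\},\tag{7}$$

*and $\mathrm E\|\mathbf m-\mathbf A\boldsymbol\mu\|^2\le C''(N+\sum_tD_t)$.*

*Proof.* Complete the measurement vectors to an orthonormal basis, measurably in $\mathbf m$. The resulting coordinate map is a bijection that preserves the norm and the standard Gaussian measure, hence also Lebesgue measure. The density of $\mathbf m$ is therefore the integral of $\prod_tf_t(v_t)$ over the affine space $\{\mathbf v:\mathbf A(\mathbf m)\mathbf v=\mathbf m\}$.

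Fix $\mathbf m$. Put $\boldsymbol\zeta=\mathbf m-\mathbf A\boldsymbol\mu$, $\boldsymbol\theta=\mathbf A^{\mathrm T}\boldsymbol\zeta/(2C)$ and $G_t(v)=f_t(v)e^{\theta_t(v-\mu_t)}$. On that affine space,

$$\prod_tf_t(v_t)=e^{-\|\boldsymbol\zeta\|^2/(2C)}\prod_tG_t(v_t).$$

The geometric Brascamp–Lieb inequality [15] states that, if unit vectors $\mathbf u_t$ and weights $c_t>0$ satisfy $\sum_tc_t\mathbf u_t\mathbf u_t^{\mathrm T}=\mathbf I$, then

$$\int\prod_t\psi_t(\mathbf u_t^{\mathrm T}\mathbf v)^{c_t}\mathrm d\mathbf v\le\prod_t\Big(\int\psi_t\Big)^{c_t}$$

for nonnegative integrable $\psi_t$. Apply it in $\ker\mathbf A$, with $\sqrt{c_t}\,\mathbf u_t$ the projection of the $t$th coordinate vector. Here $\sum_t(1-c_t)=N$. Since $G_t\le(\sup G_t)^{1-c_t}G_t^{c_t}$, the integral of $\prod_tG_t$ is at most

$$\prod_tc_t^{-c_t/2}(\sup G_t)^{1-c_t}\Big(\int G_t\Big)^{c_t}\le(C\sqrt e)^N\exp\Big\{C\|\boldsymbol\theta\|^2+\sum_tD_t\Big\}.$$

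We used $-c\log c\le1-c$ and $0^0=1$. This proves (7).

The map $\mathbf m\mapsto\boldsymbol\zeta$ shifts each coordinate by a function of the preceding ones, so it preserves Lebesgue measure. Integrating (7) gives $\log\mathrm Ee^{\|\boldsymbol\zeta\|^2/(8C)}\le O(N)+\sum_tD_t$. Jensen's inequality completes the proof. $\square$

*Proof of Theorem 1(c).* Consider the experiment of Lemma 1, and let $\mathcal L$ be its log-likelihood ratio. The vector $\mathbf u$ and the auxiliary randomness have the same law under both hypotheses and do not contribute.

The positive part of the contribution of $(\boldsymbol\ell,\mathbf y)$ has expectation at most its divergence plus one. By Lemma 2 and eqn. (3), it is $o_P(n\rho_*)$.

Under $P_0$, $\mathbf m$ is standard Gaussian and independent of these variables. Under $P$, apply Lemma 3 conditionally on them. Since $N+\sum_t\mathrm ED_t=o(n\rho_*)$, we obtain

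$$\mathcal L\le\tfrac12\|\mathbf m\|^2+o_P(n\rho_*),\qquad \|\mathbf m\|\le\|\boldsymbol\mu\|+o_P(\sqrt{n\rho_*}).$$

The leading term of (5), divided by $\beta$, has bounded fourth moment. Its second moment tends to the constant $\sigma^2(x)/\beta^2$, because $\mathrm E\{\ell H_{k-1}(y)\}=O(\varepsilon)$. Hence $\|\boldsymbol\mu\|^2=T\sigma^2(x)(1+o_P(1))$, and

$$\mathcal L\le(\lambda F(x)+o_P(1))\,n\rho_*/2.$$

Choose $x'$ with $\lambda F(x)<x'<x$. By (4),

$$P(\mathcal H)\le P(\mathcal L>x'n\rho_*/2)+e^{x'n\rho_*/2}P_0(\mathcal H)\to0.\qquad\square$$

## 4. Iterative Implementation

We now prove parts (a) and (b), assuming only A1–A4. Eqn. (5) suggests weighting each observation by its label plus a Hermite polynomial of the current output. To accommodate non-Gaussian interferers, we use instead the Appell polynomial of $y=\mathbf w^{\mathrm T}\mathbf z$:

$$A_{\mathbf w}(v)=\frac{\partial^{k-1}}{\partial\theta^{k-1}}\left.\frac{e^{\theta v}}{\sum_{i=0}^{k-1}\theta^i\,\mathrm Ey^i/i!}\right|_{\theta=0}.$$

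Its coefficients are polynomials in the moments of $y$, and it equals $H_{k-1}$ for standard Gaussian $y$. For a block $\mathcal I$ of $h$ samples, let $\hat A_{\mathbf w}$ use the sample moments over $\mathcal I$, and put

$$\hat{\mathbf c}_{\mathcal I}(\mathbf w)=\frac1h\sum_{t\in\mathcal I}\mathbf z(t)\hat A_{\mathbf w}(\mathbf w^{\mathrm T}\mathbf z(t)),\qquad \hat{\mathbf d}_{\mathcal I}=\frac1h\sum_{t\in\mathcal I}\mathbf z(t)\ell(t).$$

These cost $O(1)$ products and $O(nh)$ operations. The vector $\hat{\mathbf d}_{\mathcal I}$ is the estimator of [4]. For $k=4$, $\hat{\mathbf c}_{\mathcal I}$ is a version of the kurtosis update of [2].

All steps below are orthogonally equivariant, so the analysis may take $\mathbf Q=\mathbf I$. The expectation $\mathrm E\{s_jA_{\mathbf w}(y)\}$ is the order-$k$ cumulant $\operatorname{cum}(s_j,y,\dots,y)$. By independence, it equals

$$c_j(\mathbf w)=\kappa_jw_j^{k-1},$$

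where $\kappa_j$ is the $k$th cumulant of $s_j$. Define the centered average

$$\boldsymbol\delta_{\mathcal I}(\mathbf w)=\frac1h\sum_{t\in\mathcal I}\mathbf s(t)A_{\mathbf w}(\mathbf w^{\mathrm T}\mathbf s(t))-\mathbf c(\mathbf w).$$

**Lemma 4.** *Let $h\ge n$, and fix $\mathbf w,\mathbf w'$ in the unit ball. Then $\hat{\mathbf c}_{\mathcal I}(\mathbf w)=\mathbf c(\mathbf w)+\boldsymbol\delta_{\mathcal I}(\mathbf w)+\mathbf R$, with $\mathrm E\|\mathbf R\|^2\le C/h$. For every $p\ge2$ and every $j$,*

$$\|\delta_{\mathcal I,j}(\mathbf w)\|_{L^p}\le\frac{C_p}{\sqrt h},\qquad \|\delta_{\mathcal I,j}(\mathbf w)-\delta_{\mathcal I,j}(\mathbf w')\|_{L^p}\le\frac{C_p\|\mathbf w-\mathbf w'\|}{\sqrt h}.\tag{8}$$

*For $u\ge1$, with probability at least $1-C/(u^2\log n)$,*

$$\|\hat{\mathbf c}_{\mathcal I}(\mathbf w)-\mathbf c(\mathbf w)\|\le Cu\sqrt{\frac nh},\qquad \|\hat{\mathbf c}_{\mathcal I}(\mathbf w)-\mathbf c(\mathbf w)\|_\infty\le Cu\sqrt{\frac{\log n}h}.\tag{9}$$

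*The first bound in (8) and both bounds in (9) also hold for $\hat{\mathbf d}_{\mathcal I}-\beta\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector.*

*Proof.* For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum X_i\|_{L^p}^2\le C_p\sum\|X_i\|_{L^p}^2$. Thus $\|\mathbf w^{\mathrm T}\mathbf s\|_{L^p}\le C_p\|\mathbf w\|$, and the coefficients of $A_{\mathbf w}$ are bounded and Lipschitz in $\mathbf w$. Hölder's inequality and a second application, over samples, prove (8).

The remainder $\mathbf R$ is a finite sum of coefficient errors multiplied by vectors $h^{-1}\sum_t\mathbf s(t)y(t)^i$. The errors are $O(h^{-1/2})$ in $L^4$. Each vector has a mean of bounded norm and a fluctuation of norm $O(\sqrt{n/h})$ in $L^4$. Hence $\mathrm E\|\mathbf R\|^2\le C/h$, and Markov's inequality handles $\mathbf R$ in (9).

A centered summand $\mathbf X$ of $\boldsymbol\delta_{\mathcal I}$ has $\mathrm E\|\mathbf X\|^4\le Cn^2$ and a covariance matrix $\boldsymbol\Sigma$ of bounded operator norm. Thus $\|\boldsymbol\delta_{\mathcal I}\|^2$ has mean at most $Cn/h$ and variance at most

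$$h^{-3}\mathrm E\|\mathbf X\|^4+2h^{-2}\operatorname{tr}\boldsymbol\Sigma^2\le Cn/h^2.$$

Chebyshev's inequality gives the first bound in (9). For the second, use the Fuk–Nagaev inequality [17] for i.i.d. centered variables,

$$P\Big(\Big|\sum_{t=1}^hX_t\Big|>v\Big)\le\frac{Ch\,\mathrm EX_1^6}{v^6}+2\exp\Big(-\frac{v^2}{Ch\,\mathrm EX_1^2}\Big),$$

with $v=C'u\sqrt{h\log n}$, and sum over coordinates. The same arguments apply with $\ell$ in place of $A_{\mathbf w}$. $\square$

Reaching the constant in (2) requires almost all samples to be used at every early iteration. We do this with a recursion in which each block is weighted by a filter computed without it. This combines cross-fitting [18] with the cavity idea behind message passing [19].

Fix $0<\lambda_0<\lambda$ and integers $B>L$. Take $B$ disjoint blocks of size $h=\lfloor\lambda_0T_*/B\rfloor$, and set

$$x_0=0,\qquad x_{l+1}=\lambda_0\frac{B-L+l+1}{B}F(x_l).\tag{10}$$

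For $0\le l<L$ and each collection $\mathcal B$ of $B-L+l+1$ blocks, compute

$$\mathbf v=\frac1{|\mathcal B|}\sum_{\mathcal I\in\mathcal B}\Big[\beta\hat{\mathbf d}_{\mathcal I}+\gamma(x_l)\,\hat{\mathbf c}_{\mathcal I}\big(\mathbf w_l(\mathcal B\setminus\{\mathcal I\})\big)\Big],\qquad \mathbf w_{l+1}(\mathcal B)=\frac{\mathbf v}{\|\mathbf v\|}.\tag{11}$$

A zero vector is left unchanged by normalization. No initial filter is needed, since $\gamma(0)=0$. The output is $\mathbf w_L$ of the full collection, and it takes $O(1)$ products.

**Proposition 1.** *For $1\le l\le L$, each vector $\mathbf w=\mathbf w_l(\mathcal B)$ satisfies*

$$w_1=\sqrt{x_l\rho_*}\,(1+o_P(1)),\qquad \max_{j\ge2}|w_j|=O_P\big(\sqrt{\log n/n}\big).\tag{12}$$

*Proof.* A superscript $\mathcal D$ indicates that the sources in $\mathcal D\subset\{2,\dots,n\}$ have been set to zero. We prove by induction that, for every sequence of sets $\mathcal D$ of bounded size, $\mathbf w^{\mathcal D}$ satisfies (12) and

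$$\|\mathbf w^{\mathcal D}-\mathbf w\|=o_P(1).\tag{13}$$

The sequence is arbitrary and the vectors are bounded. Hence (13) then holds in every $L^p$, uniformly over sets of a given size.

Assume these claims at level $l$. For $l=0$, no assumption is needed. Abbreviate

$$\mathbf w_{\mathcal I}=\mathbf w_l(\mathcal B\setminus\{\mathcal I\}),\quad \gamma=\gamma(x_l),\quad \sigma=\sigma(x_l),\quad T'=|\mathcal B|h,\quad \nu=\sigma\sqrt{n/T'}.$$

By (3) and (10),

$$\sigma^2/\nu\sim\sqrt{x_{l+1}\rho_*},\qquad |\gamma|\rho_*^{(k-2)/2}=O(\nu).\tag{14}$$

Since $\mathbf w_{\mathcal I}$ is independent of block $\mathcal I$, Lemma 4 applies conditionally. Writing $\operatorname{av}$ for the average over $\mathcal B$, we have $\mathbf v=\bar{\mathbf v}+\boldsymbol\Delta+\mathbf R'$, where

$$\bar{\mathbf v}=\beta^2\mathbf e_1+\gamma\operatorname{av}\mathbf c(\mathbf w_{\mathcal I}),\qquad \boldsymbol\Delta=\operatorname{av}\big[\beta(\hat{\mathbf d}_{\mathcal I}-\beta\mathbf e_1)+\gamma\boldsymbol\delta_{\mathcal I}(\mathbf w_{\mathcal I})\big].$$

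Here $\|\mathbf R'\|=O_P(\nu/\sqrt n)$ and $\|\boldsymbol\Delta\|_\infty=O_P(\nu\sqrt{\log n/n})$.

*Signal and bias.* By (12), $\bar v_1=\sigma^2(1+o_P(1))$. By (14) and A4, the same is true of $v_1$. Also $\max_{j\ge2}|w_{\mathcal I,j}|=o_P(\sqrt{\rho_*})$. Hence, uniformly in $j\ge2$,

$$|\bar v_j|\le o_P(\nu)\operatorname{av}|w_{\mathcal I,j}|.\tag{15}$$

*Noise power.* Put $X_j=\sqrt{T'}\Delta_j/\sigma$. Fix distinct $i,j\ge2$ and take $\mathcal D=\{i,j\}$. Replacing each $\mathbf w_{\mathcal I}$ by $\mathbf w_{\mathcal I}^{\mathcal D}$ changes $X_j$ into

$$\tilde X_j=\frac1{\sqrt{T'}}\sum_{\mathcal I\in\mathcal B}\sum_{t\in\mathcal I}s_j(t)a_t,\qquad a_t=\frac{\beta\ell(t)+\gamma A_{\mathbf w_{\mathcal I}^{\mathcal D}}\big(\mathbf s(t)^{\mathrm T}\mathbf w_{\mathcal I}^{\mathcal D}\big)}{\sigma},$$

and similarly for $X_i$. By (8) and (13), $\|X_j-\tilde X_j\|_{L^4}\to0$ uniformly in $i,j$, and both variables are bounded in $L^4$.

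The weights $a_t$ do not involve sources $i$ and $j$. Given the weights, $\tilde X_i$ and $\tilde X_j$ are therefore independent and centered, with common variance $S=\sum_ta_t^2/T'$.

By (12), all entries of $\mathbf w_{\mathcal I}^{\mathcal D}$ tend to zero uniformly. The conditional moments of its output thus tend to standard Gaussian moments. It follows that $\mathrm E\{A^2\mid\mathbf w_{\mathcal I}^{\mathcal D}\}\to(k-1)!$ in probability, while $\mathrm E\{\ell A\mid\mathbf w_{\mathcal I}^{\mathcal D}\}=O(\varepsilon)$. Conditional Chebyshev inequalities on each block give $S\to1$ in probability.

Since $S$ is bounded in every $L^p$, we obtain $\mathrm EX_j^2\to1$ and $\mathrm EX_i^2X_j^2\to1$ uniformly. Consequently $n^{-1}\sum_{j\ge2}X_j^2\to1$ in $L^2$. Together with (14) and (15), this gives $\|\mathbf v\|=\nu(1+o_P(1))$, and hence (12) at level $l+1$. The same argument applies when a bounded set of sources has already been removed, by adding $i,j$ to that set.

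*Stability.* Compare $\mathbf v$ with $\mathbf v^{\mathcal D}$. Their terms $\bar{\mathbf v}$ and $\mathbf R'$ have norm $o_P(\nu)$, as do their coordinates in $\mathcal D$. By (8) and (13), the remaining difference has expected squared norm at most

$$C\nu^2\max_{\mathcal I}\mathrm E\|\mathbf w_{\mathcal I}-\mathbf w_{\mathcal I}^{\mathcal D}\|^2=o(\nu^2).$$

For $l=0$, this difference is zero. Normalization gives (13) at level $l+1$. $\square$

*Proof of Theorem 1(b).* The iterates of $\lambda F$ starting at zero increase to $x_\lambda$. Choose $L$ large, then $\lambda_0$ close to $\lambda$ and $B$ large. By (10), $x_L$ is then as close to $x_\lambda$ as desired. Proposition 1 gives $\mathrm{ISR}=(1+o_P(1))/(nx_L\rho_*)$, and $nx_\lambda\rho_*\sim T\sigma^2(x_\lambda)$. $\square$

Now let $\lambda>1$. Fix $\lambda_0>1$ and an integer $G\ge3$ with $\lambda_0<(1-2/G)\lambda$. For any $L$, choose $B$ so that $\lambda_0(1-L/B)\ge(1+\lambda_0)/2$. Since $F(0)\ge1/2$ and $F(x)\ge x$, the value $x_L$ can be made arbitrarily large.

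Also choose $\varphi\in C_c^\infty$ with $\mathrm E\varphi(s_1)^2\le1$ such that $a=\mathrm E\varphi'(s_1)>1$ and

$$\frac1{a^2-1}<\frac1{J-1}+\eta.$$

Put $c=\mathrm E\{s_1\varphi(s_1)\}$ and $\psi(v)=\varphi(v)-cv$. Note that $|c|\le1$.

**Algorithm 1.** Split the data into $G$ parts of size $\lfloor T/G\rfloor$. For each part $m$, carry out Steps 1–3.

*Step 1.* Run recursion (11) on samples outside parts $m$ and $m+1$ (modulo $G$). Call the output $\mathbf w$.

*Step 2.* For $i=1,\dots,I=\lceil\log_2(T/n)\rceil$, take a fresh block $\mathcal I_i$ of $h_i=\lfloor T/(2Gi^2)\rfloor$ samples from part $m+1$. Replace $\mathbf w$ by the normalization of $\operatorname{sign}(\kappa)\,\hat{\mathbf c}_{\mathcal I_i}(\mathbf w)$.

*Step 3.* Let $\mathbf v_m$ be the average over part $m$ of $\mathbf z(t)\psi(\mathbf w^{\mathrm T}\mathbf z(t))-\mathrm E\{\psi'(s_1)\}\mathbf w$.

*Step 4.* Return $\hat{\mathbf w}=G^{-1}\sum_m\mathbf v_m$.

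Step 3 is a one-unit FastICA update, whose variance in fixed dimension is derived in [20].

*Proof of Theorem 1(a).* For large $n$, the blocks of Step 2 fit in one part and satisfy $h_i\ge n$. The stated operation and product counts follow.

Let $\tau_i=(\sum_{j\ge2}w_j^2)^{1/2}/w_1$ and $q_i=\max_{j\ge2}|w_j|/w_1$ after $i$ updates of Step 2. Put

$$b_i=\max\big\{2^{1-i}(x_L\rho_*)^{-1/2},\ (n/T)^{1/3}\big\}.$$

By Proposition 1, $q_0=o_P(1)$, and with probability tending to one, $w_1>0$ and $\tau_0\le b_0$. Apply (9) with $u=i$ at update $i$. All these bounds hold together with probability $1-O(1/\log n)$.

Define $d_i=i\sqrt{n/h_i}\,(1+b_{i-1})^{k-1}$. From $n/T\le C\rho_*^{k-2}$, we obtain

$$\frac{d_i}{b_{i-1}}\le\begin{cases}C\sqrt G\,i^22^{-i}x_L^{-(k-2)/2},&b_{i-1}\ge1,\\ C\sqrt G\,I^2(n/T)^{1/6},&b_{i-1}<1,\end{cases}\tag{16}$$

with $C$ independent of $L$ and $B$. For large $x_L$ and $n$, this ratio is uniformly as small as we wish. By A4, $\max_id_i\sqrt{\log n/n}\le b_0\sqrt{\log n/n}\to0$.

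Suppose $w_1>0$ and $\tau_{i-1}\le b_{i-1}$, so that $1/w_1\le1+b_{i-1}$. By (9), the first coordinate of the update before normalization is at least $|\kappa|w_1^{k-1}/2$. Therefore

$$q_i\le Cq_{i-1}^{k-1}+Cd_i\sqrt{\log n/n},\qquad \tau_i\le Cq_{i-1}^{k-2}\tau_{i-1}+Cd_i.$$

Fix $\bar q>0$ with $C\bar q^{k-2}\le1/4$. Using (16), take $x_L$ large enough that $Cd_i\le b_{i-1}/4$. Induction gives $q_i\le\bar q$ and $\tau_i\le b_{i-1}/2\le b_i$. Since $\rho_*^{-1}\le CT/n$, we have $b_I=(n/T)^{1/3}$ for large $n$. With probability tending to one, Step 2 thus ends with

$$\|\mathbf w-\mathbf e_1\|\le(n/T)^{1/3}.\tag{17}$$

This vector is independent of part $m$. Condition on it, and for $j\ge2$ consider

$$\Gamma_j=s_j\big[\psi(\mathbf w^{\mathrm T}\mathbf s)-\psi(s_1)\big]-w_j\mathrm E\psi'(s_1).$$

Since $\psi'$ is bounded, $\operatorname{var}\{\Gamma_j\}\le C\|\mathbf w-\mathbf e_1\|^2$. Expand $\psi$ around $\mathbf w^{\mathrm T}\mathbf s-w_js_j$, which is independent of $s_j$. Since $\psi''$ is bounded, this gives $|\mathrm E\Gamma_j|\le C|w_j|\,\|\mathbf w-\mathbf e_1\|$. By (17), the sample averages of the $\Gamma_j$ have total squared norm $O_P((n/T)^{4/3})=o_P(n/T)$.

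Up to this error, $\hat w_j$ is the average of $s_j(t)\psi(s_1(t))$ over all parts. Given the samples of $s_1$, these averages are independent and centered. After multiplication by $\sqrt T$, they have bounded fourth moments and a common conditional variance tending to $\mathrm E\psi(s_1)^2$. Hence

$$\frac T{n-1}\sum_{j\ge2}\hat w_j^2\to\mathrm E\psi(s_1)^2\le1-c^2$$

in probability. Also $\hat w_1\to\mathrm E\{s_1\psi(s_1)-\psi'(s_1)\}=c-a$. The limit of $T\cdot\mathrm{ISR}$ is therefore at most

$$\frac{1-c^2}{(a-c)^2}\le\frac1{a^2-1}<\frac1{J-1}+\eta,$$

where the first inequality follows from $(a-c)^2-(a^2-1)(1-c^2)=(ac-1)^2$. $\square$

## 5. Examples

For symmetric sources with nonzero kurtosis and $\chi=\operatorname{sign}$, eqn. (2) becomes

$$T_*=\frac23\left(\frac3{\kappa^2\alpha^4}\right)^{1/3}\frac n{(2r-1)^{4/3}}.$$

Table 1 evaluates this formula for the four non-Gaussian distributions considered in [4]. Its entries are computed from the formulas, not simulated.

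*Table 1: Threshold and ISR constants for some normalized distributions.*

| | Bernoulli | Sinusoid | Uniform | Laplacian |
|---|---|---|---|---|
| $\alpha$ | $1$ | $2\sqrt2/\pi$ | $\sqrt3/2$ | $1/\sqrt2$ |
| $\kappa$ | $-2$ | $-3/2$ | $-6/5$ | $3$ |
| $T_*(2r-1)^{4/3}/n$ | 0.606 | 0.844 | 1.031 | 0.734 |
| $T\cdot\mathrm{ISR}$ in (1) with $r=1$ | $1$ | $\pi^2/8$ | $4/3$ | $2$ |
| $1/(J-1)$ | $0$ | $0$ | $0$ | $1$ |

In all four cases, Algorithm 1 above the threshold, given an almost uninformative support estimate, attains a lower ISR than the conditional mean given the exact support. Part (c) applies directly to the uniform source. It also applies to Bernoulli and sinusoidal sources after adding Gaussian noise of any fixed positive power, with $\chi$, $\alpha$ and $\kappa$ adjusted accordingly.

## 6. Discussion

The approximate recursion in [4, eqn. (15)] has slope $\alpha^2\sqrt{2T/(\pi(n-1))}$ at $r=1/2$. It therefore predicts that any initial advantage is amplified once $T/n$ exceeds a constant. Theorem 1(c) shows that this prediction fails for weak support estimates. For example, with a uniform source in Gaussian interference and $T\sim T_*/2$, the ratio $T/n$ diverges, yet no run of $o(n\rho_*)$ iterations extracts the source. The recursion treats the re-estimated support as independent of the interferers, although it is computed from them.

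For $k=4$, the threshold lies below the blind polynomial-time sample size $n^2$ of [6] whenever $2r-1\gg n^{-3/4}$. For weaker support estimates, blind methods with unrestricted access to the data may be preferable, since part (c) limits only the number of products. The value $1/((J-1)T)$ is the Cramér–Rao benchmark for blind extraction from a Gaussian background [20, 21]. We do not claim that it is a lower bound in the presence of labels or non-Gaussian interferers.

The converse has not been proved for Laplacian sources or for noiseless Bernoulli or sinusoidal ones. As in the analysis of [4], whitening is taken to be exact. The constant in the $O(nT)$ cost grows as $\lambda\downarrow1$, and no attempt has been made to optimize it.

## 7. Conclusions

Under A1–A4, a weak support estimate combined with the first non-Gaussian cumulant allows extraction in linear time as soon as the sample size exceeds $T_*$ by a fixed factor greater than one. The resulting ISR no longer depends on the quality of the support estimate. Under the additional conditions of Theorem 1(c), no method using $o(n\rho_*)$ matrix–vector products has a lower threshold. Estimated whitening, temporally dependent sources and a converse for non-Gaussian interferers are left for further work.
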